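# A CONSERVATION LAW FOR CALIBRATION DATA IN EXACTLY VALID ASYNCHRONOUS FEDERATED CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On an i.i.d. stream processed one observation at a time, conformal prediction calibrates on the whole past and is *exactly valid*: its errors are independent and occur at the nominal rate. We determine how much of this survives in an asynchronous federation, where predictions are only partially ordered. We introduce relay conformal prediction (RCP), an exactly valid method in which calibration points are shuffled and handed on but never copied. For i.i.d. data and any fixed, known execution, we prove matching limits for all exactly valid methods, whatever they compute or communicate. In regression at levels $\alpha_v$ with integer reciprocals, bounded prediction sets are possible if and only if every set $A$ of mutually concurrent predictions has at least $\sum_{v\in A}(1/\alpha_v-1)$ observations in its joint past. The same inequalities characterize, to first order, the attainable accuracy of instantaneous coverage. Weaker forms of these limits hold when the errors need only be dominated by independent ones. Under fixed-interval aggregation with client traffic shares $\rho_i$, the optimal cumulative squared calibration error of $T$ exactly valid predictions is $\alpha(1-\alpha)(\sum_i\sqrt{\rho_i})^2\log T+O(1)$. For equally fast clients, communication therefore cannot improve the leading term.

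## 1 INTRODUCTION

Federated learning lets many clients benefit from one another's observations (McMahan et al., 2017), and its asynchronous variants do so without waiting for slow devices (Nguyen et al., 2022; Fraboni et al., 2023). Uncertainty quantification seems especially well placed to benefit. A client needs about $1/\alpha$ calibration points before conformal prediction returns a bounded interval, and many more before its coverage is stable. Federated conformal methods address this by pooling fixed calibration sets (Lu et al., 2023; Humbert et al., 2023).

The OAFCP framework (Anonymous, 2026), which is our starting point, brings this program to asynchronous streams. It aggregates local threshold updates of the kind studied by Gibbs & Candès (2021) and Angelopoulos et al. (2024). It bounds a weighted long-run coverage error, and it proves convergence of client-weighted instantaneous coverage when staleness is bounded and score distributions stabilize. For a single stream, related work treats delayed feedback (El Halabi & Brandt, 2026) and the cost of enforcing long-run coverage (Gui et al., 2026). These results leave open how valid and how informative an asynchronous predictor can be at the same time.

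For sequential i.i.d. data, the benchmark is the theorem of Vovk (2002): smoothed conformal errors are i.i.d. Bernoulli$(\alpha)$. Error counts are then binomial on every fixed collection of predictions, and the p-values can drive test martingales (Vovk et al., 2003). This fails under concurrency. Predictions sharing a calibration set are positively correlated (Bates et al., 2023) and follow a Pólya urn (Gazin et al., 2024). The theory of slow and lazy teachers recovers asymptotic validity (Ryabko et al., 2003; Nouretdinov & Vovk, 2006). Those works analyze conformal predictors themselves. We ask whether *any* method can keep the finite-sample guarantee, and at what cost.

The answer is a conservation law. An observation can calibrate any number of successive predictions, but concurrent predictions must divide its value among themselves. Our contributions are as follows.

- **An exactly valid asynchronous method.** RCP has i.i.d. uniform p-values under unbounded delays, lost messages and continual model training. It requires i.i.d. data within known groups of clients, and a schedule that sees the data only through past p-values and points released for training (Theorem 1).
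- **Matching limits on every fixed execution.** For a common data distribution, one family of Hall-type inequalities determines when exactly valid sets can be bounded, up to rounding $1/\alpha$ (Theorem 2). It also determines how accurate they can be, to first order (Theorem 3). The lower bounds allow unlimited communication and shared randomness.
- **Limits under conservative validity.** Permitting overcoverage at a common level lowers the sample threshold for bounded sets by at most a factor $e$, apart from rounding. For $\alpha\le1/2$, it lowers total inefficiency by at most an $\alpha$-dependent multiple of the logarithm of the concurrency (Theorem 4 and Corollary 2).
- **A sharp constant for the OAFCP schedule.** With identically distributed clients and exact validity, calibration data should be divided in proportion to the square roots of the client speeds (Corollary 4).

These are limits on finite-sample control of the *joint* law of the errors. If only marginal coverage is required, copying data is harmless. Unlike the long-run bound for OAFCP, our results do not cover drifting data.

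## 2 PROBLEM FORMULATION

An *execution* is a finite or countable set $V$ of prediction events with a strict partial order $\prec$, in which each event has finitely many predecessors. The relation $u\prec v$ means that the observation made at $u$ can reach the client acting at $v$ in time (Lamport, 1978). Incomparable events are *concurrent*. An *antichain* is a finite nonempty set of pairwise concurrent events. For an antichain $A$, write

$$\Pi(A):=\{u:u\prec v\text{ for some }v\in A\},\qquad n(A):=|\Pi(A)|,\qquad N(A):=n(A)+|A|.$$

The sets $A$ and $\Pi(A)$ are disjoint.

Event $v$ has an observation $Z_v=(\boldsymbol x_v,y_v)\in\mathcal Z$. A *predictor* chooses a region $C_v\subseteq\mathcal Z$ as a measurable function of $(Z_u)_{u\prec v}$ and a random seed $\xi$. The seed is shared by all clients and independent of the data. The prediction set is the section of $C_v$ at $\boldsymbol x_v$, and $\mathrm{err}_v:=\mathbf 1\{Z_v\notin C_v\}$. Any model training and any aggregation rule are allowed.

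We use the validity notions of Vovk et al. (2005). A predictor is *exactly valid* at levels $\alpha_v\in(0,1)$ if, for every data distribution, its errors are independent Bernoulli$(\alpha_v)$ variables. It is *conservatively valid* if, for every data distribution, its errors can be coupled with such variables so as never to exceed them.

Validity alone can be obtained by choosing at random between the empty and the full set. We therefore consider two measures of informativeness.

**Boundedness.** In regression, a predictor is *bounded at $v$* if its prediction set at $v$ is a bounded subset of $\mathbb R$ for all inputs and seeds.

**Calibration error.** Fix a common level $\alpha$, and put $\beta:=1-\alpha$ and $\sigma^2:=\alpha\beta$. Let $s$ be a score whose distribution function $F$ under the data law $P$ is continuous. Then $X_v:=F(s(Z_v))$ is uniform, and the oracle errs exactly when $X_v>\beta$. Define

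$$\Delta_v^2:=2\,\mathbb E\Big[|X_v-\beta|\;\mathbf 1\big\{\mathrm{err}_v\ne\mathbf 1\{X_v>\beta\}\big\}\Big].$$

Let $U_v:=P(C_v)$ be the instantaneous conditional coverage. For a threshold region $\{s\le q\}$, direct integration gives

$$\Delta_v^2=\mathbb E(U_v-\beta)^2 .$$

Thus $\Delta_v^2$ extends the mean squared error of instantaneous coverage to arbitrary regions.

A conservative predictor may also overcover, by $b_v:=\alpha-\mathbb E\,\mathrm{err}_v\ge0$. Its *inefficiency* is

$$r_v:=\alpha b_v+\Delta_v^2,$$

which equals $\Delta_v^2$ under exact validity.

This quantity measures excess size. Suppose a region $C$ has size $\int_C\lambda(F\circ s)\,dP$ for a positive increasing function $\lambda$. The expected excess size over the oracle is then $\lambda(\beta)b_v$ plus the expectation of $|\lambda(X_v)-\lambda(\beta)|$ on the event of disagreement. This lies between constant multiples of $r_v$ whenever $|\lambda(x)-\lambda(\beta)|/|x-\beta|$ is bounded away from zero and infinity.

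## 3 METHODOLOGY

RCP keeps observations in labeled *slots*. A slot is in one place at a time. Clients are divided into known groups with a common distribution, and a slot is used only within its group. A group may be a single client or the whole federation.

### 3.1 TIMING AND ASYNCHRONICITY

There are three kinds of steps. A client may *predict* using some of the slots it holds. A slot may be *transferred*, possibly through the server, and may be delayed or lost on the way. Finally, a slot may be *released*: it leaves calibration permanently, and its content may then be used freely, for example to train a shared model.

We list the steps in an order consistent with causality. The *public history* consists of the steps taken, the p-values obtained and the contents released. Each step, including its client, its slot labels and its score function, may depend on the public history and on external randomness independent of the data and of the private randomization below.

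### 3.2 LOCAL CLIENT UPDATES

Suppose a client predicts with a pool of $m$ slots containing $z_1,\dots,z_m$. For a candidate $z_{m+1}=z$, it computes scores $S_j=\psi(z_j;\mathcal B)$, where $\mathcal B$ is the multiset of all $m+1$ points. With a fresh private uniform variable $\vartheta\in[0,1]$, it sets

$$p_v(z):=\frac{\#\{j:S_j>S_{m+1}\}+\vartheta\,\#\{j:S_j=S_{m+1}\}}{m+1},\qquad C_v:=\{z:p_v(z)>\alpha_v\}.\tag{1}$$

After observing $Z_v$, it records $p_v:=p_v(Z_v)$ and stores $Z_v$ in a new slot. It then **permutes the contents of the $m+1$ slots uniformly at random**, using private randomness. These slots are unavailable to other steps until the shuffle is complete.

The shuffle allows the pool to be split afterwards. Without it, the content of the new slot would be correlated with $p_v$. When the score is fixed, slots need only contain scores, so no raw observations travel.

### 3.3 SERVER ALLOCATION RULE

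The server's task is to route slots. Call a vector $m=(m_v)_{v\in V}$ of nonnegative integers *feasible* if

$$\sum_{v\in A}m_v\le n(A)\qquad\text{for every antichain }A.\tag{2}$$

**Lemma 1.** *For one group and a fixed execution, a deterministic routing giving each event $v$ a pool of size $m_v$ exists if and only if $m$ is feasible.*

The routing is a bipartite matching, as in Fulkerson's (1956) proof of Dilworth's theorem. Example 2 gives a rule that needs no knowledge of the execution.

## 4 THEORETICAL ANALYSIS

We first prove that RCP is exactly valid. We then show that condition (2), which arose from counting slots, constrains every exactly valid predictor. All proofs are in Appendix A.

**Assumption 1.** *Each group has an i.i.d. stream with an unknown law, and the streams are independent. Each event reads the next observation of its group's stream.*

**Assumption 2.** *The execution $(V,\prec)$ is fixed and known, and the $Z_v$ are i.i.d. with unknown law $P$.*

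**Assumption 3.** *All events have level $\alpha$. The score $s$ is fixed and known, and it has a continuous distribution under the law $P$ at which accuracy is measured.*

Assumption 2 describes the case most favorable to collaboration. With several groups, the results below apply to each group with its induced order, because the other groups' data can be absorbed into the seed.

**Theorem 1 (Exact validity).** *Under Assumption 1 and the scheduling rules of Section 3.1, each p-value of RCP is uniform given the preceding public history. Hence the p-values are i.i.d. uniform, and RCP is exactly valid at all levels.*

*If an event uses $m$ slots, level $\alpha$, and a continuously distributed score determined by the public history, then the conditional mean of $(U_v-\beta)^2$ is a number $D(m)$ satisfying*

$$\frac{\sigma^2}{m+2}\le D(m)\le\frac{1}{m+2}\Big(\sigma^2+\min\Big\{\sigma^2,\frac1{4(m+1)}\Big\}\Big).\tag{3}$$

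No bound on staleness is needed. The next theorem extends the familiar requirement $n+1\ge1/\alpha$ to all executions.

**Theorem 2 (Bounded prediction sets).** *Consider regression under Assumption 2, and let $W\subseteq V$.*

*(a) If an exactly valid predictor is bounded at every event of $W$, then*

$$\sum_{v\in A}\frac1{\alpha_v}\le N(A)\qquad\text{for every antichain }A\subseteq W.\tag{4}$$

*(b) If (4) holds with $\lceil1/\alpha_v\rceil$ in place of $1/\alpha_v$, then some RCP is bounded at every event of $W$. In particular, (4) is necessary and sufficient when the $1/\alpha_v$ are integers.*

*(c) If a conservatively valid predictor at a common level $\alpha$ is bounded on an antichain $A$, then*

$$\alpha^{|A|}\binom{N(A)}{|A|}\ge1,\qquad\text{and hence}\qquad N(A)\ge\frac{|A|}{e\alpha}.$$

*When the events of $A$ all have the same past, the first inequality is also sufficient for such a predictor to exist.*

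For example, at $\alpha=0.01$, any number of successive predictions can have bounded sets after 99 initial observations. One thousand concurrent predictions need 99,000 observations under exact validity, even if each prediction sees all of them.

Theorem 2 also identifies the executions on which Vovk's theorem holds unchanged.

**Corollary 1.** *In regression under Assumption 2, compute (1) at each event from its entire past, using a fixed absolute-residual score. These p-values are independent for every $P$ if and only if any two concurrent events have disjoint pasts.*

We next turn to accuracy.

**Theorem 3 (Attainable calibration errors).** *Suppose Assumptions 2 and 3 hold.*

*(a) For every feasible $m$, some RCP has $\Delta_v^2=D(m_v)$ at every event, for every $P$ satisfying Assumption 3.*

*(b) For every exactly valid predictor, every such $P$ and every antichain $A$,*

$$\sum_{v\in A}\Big(\frac{\sigma}{\Delta_v}-\frac1\sigma\Big)_+^2\le n(A).\tag{5}$$

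*Consequently, there is a feasible $m$ such that*

$$\Delta_v^2\ge\frac{\sigma^2}{(\sqrt{m_v+1}+1/\sigma)^2}\qquad\text{for all }v\in V.\tag{6}$$

Both $D(m_v)$ and the right side of (6) are asymptotic to $\sigma^2/m_v$. Every exactly valid predictor is therefore matched by an RCP **at all events simultaneously**. The matching factor is bounded in terms of $\alpha$ and tends to one as $\Delta_v\to0$, uniformly over executions.

The lower bound holds at each $P$ separately, so it applies even to a predictor tuned to that $P$. Its proof uses only exact marginal coverage and the absence of positive correlation between concurrent errors.

A conservative predictor can share all its data and absorb the resulting correlation by overcovering. The next result shows that this does not remove the cost.

**Theorem 4 (Conservative validity).** *Suppose Assumptions 2 and 3 hold with $\alpha\le1/2$. Let $A$ be an antichain and $\Lambda\ge1$. Suppose that, for every data distribution,*

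$$\mathbb E\,\mathrm{err}_v\le\alpha\quad(v\in A),\qquad\mathbb E\prod_{v\in A}\Big(1+\frac{\mathrm{err}_v}{\alpha}\Big)\le\Lambda\,2^{|A|}.\tag{7}$$

*Then*

$$\sum_{v\in A}r_v\ge\alpha^2\Big(\frac{|A|^2}{16\,(|A|+4\alpha\,n(A))}-\log\Lambda\Big).\tag{8}$$

*Every conservatively valid predictor satisfies (7) with $\Lambda=1$, and hence has $\sum_{v\in A}r_v\ge\alpha^2|A|^2/(32N(A))$.*

When $n(A)\ge|A|/\alpha$ and $\Lambda=1$, the average inefficiency on $A$ is at least $\alpha|A|/(80\,n(A))$. Up to an absolute constant, this is the cost of splitting the past into $|A|$ disjoint pools. Hypothesis (7) requires only one binomial moment bound beyond marginal coverage. For fixed $\alpha$, any constant slack $\Lambda$ is negligible when $n(A)\ll|A|^2$, as happens with many clients holding few observations each.

For finite $V$, let $R_{\rm ex}(V)$ and $R_{\rm co}(V)$ be the infima of $\sum_vr_v$ over exactly and conservatively valid predictors. Define

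$$\Psi(V):=\min_{m\text{ feasible}}\ \sum_{v\in V}\frac1{m_v+1}.$$

Let $w$ be the size of the largest antichain, and put $H_w:=\sum_{k\le w}1/k$.

**Corollary 2.** *Under Assumptions 2 and 3 with $\alpha\le1/2$, every finite execution satisfies*

$$\tfrac49\sigma^4\,\Psi(V)\le R_{\rm ex}(V)\le2\sigma^2\,\Psi(V),\qquad\frac{\alpha^2}{64H_w}\Psi(V)\le R_{\rm co}(V)\le R_{\rm ex}(V).$$

We do not know whether the factor $H_w$ can be removed. It does not affect consistency, for which the two validity notions have the same criterion. Below, $\Delta_v\to0$ means that $\Delta_v>\varepsilon$ at only finitely many events, for each $\varepsilon>0$.

**Corollary 3.** *Under Assumptions 2 and 3 with $\alpha\le1/2$ and $V$ infinite, the following are equivalent.*

1. *Some exactly valid predictor has $\Delta_v\to0$ for every $P$ with a continuous score distribution.*
2. *Some conservatively valid predictor has $\Delta_v\to0$ for one such $P$.*
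3. *For every $L$ there is a finite set $V_L$ such that $n(A)\ge L|A|$ for all antichains $A\subseteq V\setminus V_L$.*

In summary, validity and consistency are compatible exactly when concurrency becomes negligible relative to the available past. Delays and the number of clients may both be unbounded.

## 5 EXAMPLES

We work out three settings analytically.

**Example 1 (Fixed-interval aggregation).** Consider the FedFix schedule (Fraboni et al., 2023) used by OAFCP. Client $i\in\{1,\dots,M\}$ runs consecutive tasks from time zero. Each task lasts $c_i$ server rounds and contains $K$ successive predictions. We have $u\prec v$ if $u$ is earlier in the same task, or if the task of $u$ ends no later than the task of $v$ starts. Put

$$\rho_i:=\frac{1/c_i}{\sum_j1/c_j},\qquad M_{\rm eff}:=\Big(\sum_{i=1}^M\sqrt{\rho_i}\Big)^2\in[1,M].$$

Let $V_T$ consist of the $T$ events up to a multiple of $\mathrm{lcm}(c_1,\dots,c_M)$ rounds.

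**Corollary 4.** *Under Assumptions 2 and 3, with $\alpha$, $K$ and $c_1,\dots,c_M$ fixed,*

$$R_{\rm ex}(V_T)=\alpha(1-\alpha)\,M_{\rm eff}\log T+O(1).$$

*This is attained by an RCP that gives client $i$ a share of the calibration data proportional to $\sqrt{\rho_i}$.*

By (3), isolated conformal predictors incur $\sigma^2M\log T+O(1)$. Calibrating on the entire past, which keeps marginal coverage, incurs $\sigma^2\log T+O(1)$. For equally fast clients, $M_{\rm eff}=M$, so no exactly valid protocol improves on isolation in the leading term. For $c_i=i^2$, $M_{\rm eff}$ has order $\log^2M$, and the federation gains substantially when fast clients give scores away to slow ones.

**Example 2 (Unknown schedules).** Suppose that one group contains arbitrarily many clients, but at most $w$ tasks are ever in progress at once. The schedule is independent of the data, and neither it nor $w$ is known.

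When a task starts, the server lends it an idle pool, opening an empty one if none is idle. The task returns the enlarged pool when it ends. At most $w$ pools are opened. Under Assumption 3, summing (3) along each pool and using concavity gives, after $T$ predictions,

$$\sum_v\Delta_v^2\le w\Big(\sigma^2\log(1+T/w)+\tfrac14\Big).$$

The number of clients does not appear. Corollary 4 with $w$ equally fast clients shows that the leading constant is optimal in the worst case among exactly valid methods.

**Example 3 (Joint training with heterogeneous clients).** Let each client be its own group. Before its $t$th prediction, it holds $\lfloor\sqrt{t-1}\rfloor$ slots. After each shuffle, it releases any surplus slot to its local optimizer. Models are aggregated by any asynchronous rule, and each client scores with its current model.

Under the hypotheses of Theorem 1, the first $T$ predictions of the federation contain exactly Binomial$(T,\alpha)$ errors. This achieves the unweighted pooled coverage objective posed for OAFCP. For continuous scores, each client's instantaneous coverage also has mean squared error at most $2\sigma^2/\sqrt t$, whether or not the model converges. No observation leaves its client, and all but a vanishing fraction are used for training. In return, each stream must be i.i.d., and each client must store and rescore its pool.

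## A PROOFS OF THEORETICAL RESULTS

### A.1 PROOF OF LEMMA 1

The events visited by one slot form a chain. The pools at an antichain $A$ are therefore disjoint, and they consist of slots created in $\Pi(A)$. This proves necessity.

For sufficiency, give each event $v$ a total of $m_v$ inputs and $m_v+1$ outputs. An input of $v$ may be matched to any output of an event $u\prec v$. We use the marriage theorem in the form of Hall (1948): a family of finite sets has distinct representatives if, for every finite $k$, any $k$ of the sets have a union of size at least $k$.

Take finitely many inputs, and let $E$ be the set of events they belong to. Let $A$ be the antichain of maximal elements of $E$. Then $E\setminus A\subseteq\Pi(A)$, so (2) gives

$$\sum_{v\in E}m_v\le\sum_{v\in A}m_v+\sum_{u\in\Pi(A)}m_u\le\sum_{u\in\Pi(A)}(m_u+1).$$

The right side counts the outputs available to these inputs. Hence all inputs can be matched to distinct outputs, and the matching specifies the transfers. □

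### A.2 PROOF OF THEOREM 1

**Validity.** We run the usual conformal symmetry argument forward in time. The invariant is that, given the public history, the contents of the unreleased slots and the unread observations are independent, each with the law of its group.

This holds initially. Choosing the next step and transferring a slot reveal nothing further about the contents. A release reveals one independent coordinate and removes it. These operations preserve the invariant.

Now condition on the history and on the choice of a prediction step in a group with law $P$. The pool and the new observation form a vector $Y\sim P^{m+1}$. Let $\pi$ be the shuffle and $Y'$ the shuffled vector. For each fixed $\pi$, the vector $Y'$ has law $P^{m+1}$, so $Y'$ is independent of $\pi$. The position $J$ of the new observation in $Y'$ is therefore uniform and independent of $Y'$.

Given $Y'$, all $m+1$ scores are fixed. Suppose a score value occurs $k$ times and is exceeded by $j$ scores. Then $J$ selects this value with probability $k/(m+1)$, in which case $p_v$ is uniform on $[j/(m+1),(j+k)/(m+1)]$. These intervals partition $[0,1]$. Hence

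$$(p_v,Y')\sim\mathrm{Unif}[0,1]\otimes P^{m+1}.$$

This pair is independent of the other slots and of the unread observations. Adding $p_v$ to the history thus preserves the invariant, which proves the first claim.

**Accuracy.** Transform the pool scores to uniforms, with order statistics $X_{(1)},\dots,X_{(m)}$. Put $X_{(0)}=0$ and $X_{(m+1)}=1$. Up to null sets, (1) covers exactly the points below $X_{(k)}$, where $k=\lfloor\beta(m+1)+\vartheta\rfloor$. Thus $U_v=X_{(k)}$ and $\mathbb Ek=\beta(m+1)$.

Given $k$, the first two moments of $X_{(k)}$ are $k/(m+1)$ and $k(k+1)/((m+1)(m+2))$. It follows that

$$D(m)=\frac{\sigma^2}{m+2}+\frac{\operatorname{Var}k}{(m+1)(m+2)}.$$

The variable $k$ is supported on two consecutive integers $j,j+1$, so $\operatorname{Var}k\le1/4$. Any integer variable $k'$ with the same mean satisfies

$$\mathbb E(k'-j)(k'-j-1)\ge0=\mathbb E(k-j)(k-j-1),$$

and hence has at least the variance of $k$. Taking $k'$ to be Binomial$(m+1,\beta)$ gives $\operatorname{Var}k\le(m+1)\sigma^2$. This proves (3). □

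### A.3 PROOF OF THEOREM 2

Fix an antichain $A$ on which the predictor is bounded, a feature value $\boldsymbol x_0$, and write $N=N(A)$. Let $G$ be the event that every prediction in $A$ errs. It depends only on the seed and the $N$ observations in $A\cup\Pi(A)$.

**(a)** Fix a law $P$ and a point $z=(\boldsymbol x_0,y)$. Under $(1-\varepsilon)P+\varepsilon\delta_z$, exact validity gives $\mathbb P(G)=g:=\prod_{v\in A}\alpha_v$ for every $\varepsilon\in[0,1]$.

Let $g_u(z)$ be the probability of $G$ when $Z_u=z$ and the other observations are i.i.d. from $P$. Expanding in the number of contaminated observations gives

$$g=(1-\varepsilon)^Ng+\varepsilon(1-\varepsilon)^{N-1}\sum_{u\in A\cup\Pi(A)}g_u(z)+O(\varepsilon^2).$$

The coefficient of $\varepsilon$ must vanish, so $\sum_ug_u(z)=Ng$. In particular, $\sum_{v\in A}g_v(z)\le Ng$.

For $v\in A$, no region at an event of $A$ depends on $Z_v$. Therefore

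$$g_v(z)=\mathbb P_P\big(z\notin C_v,\ \mathrm{err}_{v'}=1\text{ for all }v'\in A\setminus\{v\}\big).$$

Let $y\to\infty$. Boundedness gives $\mathbf 1\{z\notin C_v\}\to1$. Dominated convergence and exact validity then give $g_v(z)\to g/\alpha_v$. Dividing by $g$ proves (4).

**(b)** Put $m_v=\lceil1/\alpha_v\rceil-1$ on $W$ and $m_v=0$ elsewhere. The hypothesis, applied to the intersection of any antichain with $W$, shows that $m$ is feasible. Use Lemma 1 with an absolute-residual score. At $v\in W$, a candidate whose score exceeds all pool scores has p-value $\vartheta/(m_v+1)\le\alpha_v$ and is excluded. Thus the prediction set is bounded.

**(c)** Fix $\eta>0$. Choose distinct points $z_l=(\boldsymbol x_0,y_l)$ inductively, so that $\mathbb P_\xi(z_l\in C_v)\le\eta$ for every $v\in A$ whenever all inputs of $C_v$ lie in $\{z_1,\dots,z_{l-1}\}$. This is possible by boundedness, since there are finitely many such inputs.

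Let $P$ be uniform on $z_1,\dots,z_L$. As $L\to\infty$, the probability that all indices drawn at $A$ exceed all indices drawn in $\Pi(A)$ tends to $\binom N{|A|}^{-1}$. Given such a draw, $G$ has probability at least $1-|A|\eta$. Conservative validity gives $\mathbb P(G)\le\alpha^{|A|}$. Letting $L\to\infty$ and then $\eta\to0$ proves the first inequality. The second follows from $\binom Nk\le(eN/k)^k$.

For sufficiency with a common past, issue the full set outside $A$. On $A$, use the largest past residual as the threshold. Breaking ties at random can only add errors, so we may assume continuous scores. Given the past, the errors on $A$ are then i.i.d. with a random parameter $Q$, and $\mathbb EQ^{|A|}=\binom N{|A|}^{-1}$.

The likelihood ratio of their count against Binomial$(|A|,\alpha)$ is

$$k\mapsto\mathbb E\big[(Q/\alpha)^k((1-Q)/\beta)^{|A|-k}\big].$$

This function is convex, and it is at most one at $k=|A|$ by hypothesis. The set where it is at most one is therefore an interval ending at $|A|$, so the count is stochastically smaller than the binomial. Both error vectors are exchangeable, so placing their ones along a common random ordering of $A$ gives the required coupling. Criteria of this kind appear in Liggett & Steif (2006). □

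### A.4 PROOF OF COROLLARY 1

Write $n_v=n(\{v\})$. If concurrent events have disjoint pasts, then $m_v=n_v$ is feasible. The resulting pool at $v$ contains every slot created in its past. These slots have been shuffled only among themselves, so they contain exactly the past observations. RCP thus computes the stated p-values, and Theorem 1 applies.

Conversely, suppose the p-values, which are marginally uniform, are independent for every $P$. Let $u,v$ be concurrent events with nonempty pasts. At levels $1/(n_u+1)$ and $1/(n_v+1)$, both prediction sets are bounded. Theorem 2(a) gives $n_u+n_v\le n(\{u,v\})$, so the pasts are disjoint. □

### A.5 PROOF OF THEOREM 3

Part (a) follows from Lemma 1 and Theorem 1. We prove (b) in three steps.

**Step 1: comparison with the oracle.** Write $X=F\circ s$, and define the random masses

$$a_v^+:=P(C_v\cap\{X>\beta\}),\qquad a_v^-:=P(C_v^c\cap\{X\le\beta\}).$$

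Then $U_v-\beta=a_v^+-a_v^-$. Since $X$ is uniform, the integral of $2|X-\beta|$ over a set of mass $a$ lying on one side of $\beta$ is at least $a^2$. Hence $\Delta_v^2\ge\mathbb E[(a_v^+)^2+(a_v^-)^2]$. For any predictor, it follows that

$$\mathbb E(U_v-\beta)^2\le\Delta_v^2,\qquad\mathbb Ea_v^\pm\le\Delta_v.\tag{9}$$

**Step 2: every accurate prediction responds to the same statistic.** Let $\varphi=\mathbf 1\{X>\beta\}-\alpha$ and $Y=\sum_{u\in\Pi(A)}\varphi(Z_u)$. Then $\mathbb EY^2=n(A)\sigma^2$.

For $|\delta|<1$, the measure $(1+\delta\varphi)P$ is a probability law. Marginal validity under this law says that, for $v\in A$,

$$\mathbb E_P\Big[(\mathrm{err}_v-\alpha)\prod_{u\in\Pi(A)\cup\{v\}}(1+\delta\varphi(Z_u))\Big]=0.$$

The coefficient of $\delta$ gives $\mathbb E[(\mathrm{err}_v-\alpha)(Y+\varphi(Z_v))]=0$.

Let $\mathcal G$ be generated by the seed and the observations in $\Pi(A)$. Since $\mathbb E[\mathrm{err}_v-\alpha\mid\mathcal G]=\beta-U_v$, we obtain

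$$\mathbb E[(U_v-\beta)Y]=\mathbb E[(\mathrm{err}_v-\alpha)\varphi(Z_v)]=\sigma^2-\mathbb Ea_v^+\ge\sigma^2-\Delta_v.\tag{10}$$

Together, (9) and (10) show that $\Delta_v>0$.

**Step 3: concurrent responses are orthogonal.** Given $\mathcal G$, the errors on $A$ are independent. For distinct $v,v'\in A$, exact validity therefore gives

$$\mathbb E[(U_v-\beta)(U_{v'}-\beta)]=\mathbb E[(\mathrm{err}_v-\alpha)(\mathrm{err}_{v'}-\alpha)]=0.$$

We finish as in the proof of the Cramér–Rao inequality. Set

$$t_v=\frac{(\sigma^2-\Delta_v)_+}{\Delta_v^2},\qquad H=\sum_{v\in A}t_v(U_v-\beta),\qquad I=\sum_{v\in A}\frac{(\sigma^2-\Delta_v)_+^2}{\Delta_v^2}.$$

By (10), $\mathbb E[HY]\ge I$. By orthogonality and (9), $\mathbb EH^2\le I$. Cauchy–Schwarz gives $I^2\le I\,n(A)\sigma^2$, so $I/\sigma^2\le n(A)$. This is (5).

Finally, put $m_v=\lfloor(\sigma/\Delta_v-1/\sigma)_+^2\rfloor$. This vector is feasible by (5), and $\sigma/\Delta_v\le\sqrt{m_v+1}+1/\sigma$. This is (6). □

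### A.6 PROOF OF THEOREM 4

Keep the notation of A.5, and write $n=n(A)$. For $0<\delta\le1/4$, let $P'$ have density $1+\delta$ on $\{X>\beta\}$ and $1-\alpha\delta/\beta$ elsewhere, relative to $P$. The new tail mass $\alpha'=\alpha(1+\delta)$ lies in $[\alpha,5/8]$. Bounding relative entropy by the chi-square divergence gives

$$\mathrm{KL}(P\|P')\le\frac{(\alpha\delta)^2}{\alpha'(1-\alpha')}\le4\alpha\delta^2.$$

Define the $\mathcal G$-measurable variables

$$h_v:=\frac{P'(C_v^c)}{\alpha}-1=\frac{\beta-U_v}{\alpha}+\delta\Big(1-\frac{a_v^+}{\alpha}-\frac{a_v^-}{\beta}\Big)\ge-1.$$

Conditional independence and (7), applied under $P'$, give $\mathbb E_{P'}\prod_{v\in A}(1+h_v/2)\le\Lambda$. Change the law of the $n$ past observations from $P'$ to $P$ and apply Jensen's inequality. This yields

$$\sum_{v\in A}\mathbb E_P\log(1+h_v/2)\le4\alpha n\delta^2+\log\Lambda.\tag{11}$$

The coefficient of $\delta$ in $h_v$ lies in $[-1,1]$. Using (9) and $\beta\ge\alpha$, we find

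$$\mathbb E_Ph_v\ge-\frac{b_v}{\alpha}+\delta-\frac{2\delta\Delta_v}{\alpha},\qquad\tfrac12\mathbb E_Ph_v^2\le\frac{\Delta_v^2}{\alpha^2}+\delta^2.$$

For $h\ge-1$, we have $2\log(1+h/2)\ge h-h^2/2$. Also $2\delta\Delta_v/\alpha\le\delta^2+\Delta_v^2/\alpha^2$, and $b_v\ge0$. Therefore

$$2\,\mathbb E_P\log(1+h_v/2)\ge\delta-2\delta^2-\frac{2r_v}{\alpha^2}.$$

Substituting in (11) gives

$$\frac2{\alpha^2}\sum_{v\in A}r_v\ge|A|\delta-2(|A|+4\alpha n)\delta^2-2\log\Lambda.$$

The choice $\delta=|A|/(4(|A|+4\alpha n))\le1/4$ proves (8).

The product in (7) is increasing in the errors, and its mean is $2^{|A|}$ for independent Bernoulli$(\alpha)$ variables. Conservative validity thus implies (7) with $\Lambda=1$. The last claim follows from $|A|+4\alpha n\le2N(A)$. □

### A.7 PROOF OF COROLLARY 2

The upper bound on $R_{\rm ex}$ follows from Theorem 3(a) and (3). Since $\sigma\le1/2$, the denominator in (6) is at most $9(m_v+1)/(4\sigma^2)$, which gives the lower bound. Exact validity implies conservative validity, so $R_{\rm co}\le R_{\rm ex}$.

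For the remaining bound, partition $V$ greedily. Among the events not yet removed, choose an antichain $A$ maximizing $|A|/N(A)$, with $N(A)$ always computed in the original execution. Give each $v\in A$ the value $\theta_v=|A|/N(A)$, and remove $A$. Applying Theorem 4 to each part gives

$$R_{\rm co}(V)\ge\frac{\alpha^2}{32}\sum_v\theta_v.\tag{12}$$

Every antichain $A$ contains an event with $\theta_v\ge|A|/N(A)$, because all of $A$ was available when its first element was removed. Apply this fact to the $k$ elements of $A$ with the smallest values. The $k$th smallest value in $A$ is then at least $k/N(A)$, so

$$\sum_{v\in A}\frac1{H_w\theta_v}\le N(A).\tag{13}$$

Define $m_v+1=\max\{1,\lfloor1/(H_w\theta_v)\rfloor\}$. Applying (13) to those events of an antichain that have $m_v>0$ shows that $m$ is feasible. Moreover, $1/(m_v+1)\le2H_w\theta_v$. Hence $\Psi(V)\le2H_w\sum_v\theta_v$, and (12) completes the proof. □

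### A.8 PROOF OF COROLLARY 3

Statement 1 implies statement 2. Under statement 2, (9) gives $b_v\le\Delta_v$, so $r_v\to0$. Theorem 4 gives $|A|/N(A)\le32\alpha^{-2}\max_{v\in A}r_v$, which implies statement 3.

Under statement 3, choose finite sets $F_1\subseteq F_2\subseteq\cdots$ exhausting $V$, such that $n(A)\ge2^j|A|$ for antichains outside $F_j$. Put $m_v=\#\{j:v\notin F_j\}$. Each $m_v$ is finite, and $m_v\to\infty$. For every antichain $A$,

$$\sum_{v\in A}m_v=\sum_{j\ge1}|A\setminus F_j|\le\sum_{j\ge1}2^{-j}n(A)=n(A).$$

Thus $m$ is feasible, and Theorem 3(a) gives statement 1. □

### A.9 PROOF OF COROLLARY 4

Divide time into blocks of $L=\mathrm{lcm}(c_1,\dots,c_M)$ rounds. Each block contains $B=KL\sum_i1/c_i$ events, of which $B\rho_i$ belong to client $i$. Events in different blocks are comparable, as are events of the same client. Every antichain therefore lies in one block and contains at most one event per client.

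**Upper bound.** Put $\omega_i=\sqrt{\rho_i}/\sum_j\sqrt{\rho_j}$. Give client $i$ pools of size $\lfloor(l-1)B\omega_i\rfloor$ in block $l$. This is feasible, since all $(l-1)B$ earlier events precede the whole block. By (3), block $l\ge2$ costs at most

$$\sum_iB\rho_i\,\frac{\sigma^2}{(l-1)B\omega_i}+O(l^{-2})=\frac{\sigma^2M_{\rm eff}}{l-1}+O(l^{-2}).$$

The first block costs $O(1)$.

**Lower bound.** Take any exactly valid predictor, and put $e_v=\sigma^2/\Delta_v^2$. Let $m$ be the feasible vector in (6). An antichain $A$ in block $l$ satisfies $\sum_{v\in A}(m_v+1)\le N(A)\le lB$. By (6) and Minkowski's inequality,

$$\sum_{v\in A}e_v\le E_l:=\big(\sqrt{lB}+\sqrt M/\sigma\big)^2.\tag{14}$$

Split the time interval of each task into $K$ equal half-open pieces, and assign these to its events in order. An event of client $i$ receives an interval of length $\ell_v=L/(B\rho_i)$. Comparable events have disjoint intervals, so the events whose intervals contain a given time form an antichain.

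Integrating (14) over the block gives $\sum_v\ell_ve_v\le LE_l$. By Cauchy–Schwarz, the cost of the block is

$$\sigma^2\sum_v\frac1{e_v}\ge\frac{\sigma^2\big(\sum_v\sqrt{\ell_v}\big)^2}{LE_l}=\frac{\sigma^2BM_{\rm eff}}{E_l}\ge\frac{\sigma^2M_{\rm eff}}{l}-O(l^{-3/2}).$$

Summing both bounds over $l\le T/B$ proves the corollary. □
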